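# A short proof of the oracle complexities of augmented Lagrangian methods for nonsmooth manifold optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Hu, Wu and Wen gave oracle complexities of $\mathcal O(\epsilon^{-3})$ and $\tilde{\mathcal O}(\epsilon^{-3.5})$ for their manifold augmented Lagrangian methods **ManIAL** and **StoManIAL**. We give a short proof that both methods reach an $\epsilon$-KKT point in $\mathcal O(\epsilon^{-3})$ oracle calls, under the same assumptions and with either stopping rule. In the stochastic case we give every inner step the same length. The error of the gradient estimator then obeys a scalar recursion that involves neither the penalty parameter nor the progress of the method, and one telescoping sum finishes the proof. A separate appendix obtains the same bounds for the original adaptive subroutine, with new values of its three input parameters.

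## 1. Introduction

This paper studies the problem
$$
\min_{x\in\mathcal M}\ f(x)+h(\mathcal Ax), \tag{1.1}
$$
where $\mathcal M$ is a compact submanifold of $\mathbb R^n$, $f$ is smooth, $h$ is convex and Lipschitz, and $\mathcal A:\mathbb R^n\to\mathbb R^m$ is linear. Sparse principal component analysis is a typical instance.

Deng, Hu, Wu and Wen [7] introduced two inexact augmented Lagrangian methods for (1.1). **ManIAL** uses exact gradients of $f$, and **StoManIAL** uses sampled gradients. Each subproblem is solved either to a given residual (Option I) or for a given number of steps (Option II). Their main results, Theorems 3.8 and 4.8, state the complexity $\tilde{\mathcal O}(\epsilon^{-3})$ for ManIAL with Option I, $\mathcal O(\epsilon^{-3})$ with Option II, and $\tilde{\mathcal O}(\epsilon^{-3.5})$ for StoManIAL.

Most of the work in [7], and in its stochastic successors, comes from a circular dependence. The decrease of the objective depends on the error of a gradient estimator. That error depends on the lengths of the steps, and those lengths depend on the estimator. So we ask:

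*Can the estimator and the descent be analyzed separately, with no loss in complexity?*

They can. Our contributions are the following.

- **One count for all cases.** Both methods and both options need only one fact about the subroutine: for penalty $\sigma$, any $T\ge\sigma^3$ steps give a gradient of size $\mathcal O(T^{-1/3})$ (Lemma 3.4). This proves the deterministic theorem of [7] with no logarithm (Theorem 3.5).
- **A direct stochastic estimate.** With steps of fixed length, the same fact holds for recursive momentum by a short computation (Lemma 4.1). It uses no Lyapunov function, adaptive stepsize, vector transport or bound on the sampled gradients. StoManIAL then has complexity $\mathcal O(\epsilon^{-3})$. With the slower Option II penalty schedule of [7], it has complexity $\mathcal O(\epsilon^{-3.5})$ (Theorem 4.2).

The outer methods and the deterministic subroutine are those of [7]. The stochastic subroutine in Section 4 is a normalized version of theirs. To show that the theorem does not depend on this change, Appendix A also proves it for their subroutine RStorm. The parameter values there differ from those suggested in [7], whose analysis has a gap that the appendix describes.

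### 1.1. Related works

For deterministic problems, the outer scheme goes back to Deng and Peng [8], and the damped dual step to Sahin et al. [15]. Beck and Rosset [3] obtain $\mathcal O(\epsilon^{-3})$ by smoothing. Xu, Jiang, Liu and So [17] obtain it, with no logarithm, for a residual stopping rule and the classical dual step. Section 3 condenses the standard arguments found in [4, 7, 17]. Under an additional compatibility condition between $h$ and $\mathcal M$, and with $\mathcal A$ the identity, an ADMM reaches $\mathcal O(\epsilon^{-2})$ [16].

For stochastic problems, the order $\mathcal O(\epsilon^{-3})$ is already known for three other methods: smoothing [9], ADMM [12], and alternating descent ascent [18]. These are the closest results to ours. They have a single loop, and [9, 18] allow nonlinear $\mathcal A$. All three use adaptive stepsizes modeled on STORM+ [13]. Their proofs must therefore handle random stepsizes, couple the accumulated error to the accumulated search directions, and follow a smoothed objective that changes along the run. None of these steps occurs in Section 4.

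**Table 1.** Stochastic methods for (1.1).

| Method | Step length | Error bound coupled to descent | Vector transport | Complexity |
|---|---|---|---|---|
| StoManIAL [7] | adaptive | yes | yes | $\tilde{\mathcal O}(\epsilon^{-3.5})$ |
| smoothing [9] | adaptive | yes | yes | $\mathcal O(\epsilon^{-3})$ |
| MARS-ADMM [12] | adaptive | yes | yes | $\mathcal O(\epsilon^{-3})$ |
| StoRADA-RM [18] | adaptive | yes | no | $\mathcal O(\epsilon^{-3})$ |
| **StoManIAL, Section 4** | fixed | no | no | $\mathcal O(\epsilon^{-3})$ |

The individual tools are known. Recursive momentum is due to Cutkosky and Orabona [6], and its Riemannian form to Han and Gao [11]. Controlling a recursive estimator by steps of fixed length is the idea of SPIDER [10]. The descent inequality for normalized steps is from Cutkosky and Mehta [5], and normalized recursive momentum in Euclidean space is studied in [14]. Keeping the estimator in the ambient space is done in [18]. What we add is that this combination suits the augmented Lagrangian. The penalty cancels from the estimator's error and survives only in a term of order $\sigma T^{-2/3}$.

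### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $D$ for the Euclidean diameter of $\mathcal M$. The orthogonal projection onto the tangent space $T_x\mathcal M$ is $\mathcal P_x$, and $\operatorname{grad}\psi(x)=\mathcal P_x\nabla\psi(x)$. Throughout, $0<\epsilon\le1$. Statement numbers and comments concerning [7] refer to its arXiv version of April 2024.

## 2. Preliminaries

We use two standard facts.

### 2.1. Riemannian optimization

A retraction [1] is a smooth map $\mathcal R:T\mathcal M\to\mathcal M$ with $\mathcal R_x(0)=x$ and $d\mathcal R_x(0)=\mathrm{id}$. On a compact submanifold there are $\alpha,\beta>0$ such that
$$
\|\mathcal R_x(u)-x\|\le\alpha\|u\|,\qquad \|\mathcal R_x(u)-x-u\|\le\beta\|u\|^2 \tag{2.1}
$$
for all $x\in\mathcal M$ and $u\in T_x\mathcal M$ [4, Appendix B]. For $\|u\|\le1$ this is Taylor's theorem on a compact set. For $\|u\|>1$ it follows from $\|\mathcal R_x(u)-x\|\le D$.

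### 2.2. Moreau envelope

Let $h:\mathbb R^m\to\mathbb R$ be convex and $\sigma>0$. The Moreau envelope is $M_h^{1/\sigma}(p)=\min_y\{h(y)+\frac\sigma2\|y-p\|^2\}$, and the minimizer is $\operatorname{prox}_{h/\sigma}(p)$. By [2, Theorems 6.39 and 6.60], the envelope has the $\sigma$-Lipschitz gradient
$$
\nabla M_h^{1/\sigma}(p)=\sigma\big(p-\operatorname{prox}_{h/\sigma}(p)\big)\in\partial h\big(\operatorname{prox}_{h/\sigma}(p)\big). \tag{2.2}
$$

## 3. Augmented Lagrangian method

The following assumption from [7] is in force from now on.

**Assumption 1.** The set $\mathcal M$ is a compact smooth submanifold embedded in $\mathbb R^n$. The gradient $\nabla f$ is $\ell$-Lipschitz, with $\ell>0$. The function $h$ is convex and $\ell_h$-Lipschitz.

One *oracle call* evaluates one gradient of $f$, one proximal map of $h$ and one retraction. In Section 4 the gradient is a sampled one.

### 3.1. KKT points

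**Definition 3.1.** A triple $(x,y,z)\in\mathcal M\times\mathbb R^m\times\mathbb R^m$ is an *$\epsilon$-KKT point* of (1.1) if
$$
\|\mathcal P_x(\nabla f(x)-\mathcal A^*z)\|\le\epsilon,\qquad \operatorname{dist}(-z,\partial h(y))\le\epsilon,\qquad \|\mathcal Ax-y\|\le\epsilon .
$$
For a random triple, we require the first bound in expectation and the other two almost surely.

### 3.2. Augmented Lagrangian function

Splitting $y=\mathcal Ax$ and minimizing over $y$ gives
$$
\begin{aligned}
\mathcal L_\sigma(x,z)&=\min_y\Big\{f(x)+h(y)-\langle z,\mathcal Ax-y\rangle+\frac\sigma2\|\mathcal Ax-y\|^2\Big\}\\
&=f(x)+M_h^{1/\sigma}(\mathcal Ax-z/\sigma)-\frac{\|z\|^2}{2\sigma}.
\end{aligned}
$$
Define the constants
$$
G=\max_{\operatorname{conv}\mathcal M}\|\nabla f\|+\ell_h\|\mathcal A\|,\qquad \Delta=GD,\qquad L_\sigma=\alpha^2(\ell+\sigma\|\mathcal A\|^2)+2\beta G .
$$
None of them depends on $z$, and $L_\sigma\le L_1\sigma$ for $\sigma\ge1$.

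**Lemma 3.2.** Let $\psi=\mathcal L_\sigma(\cdot,z)$ and $x\in\mathcal M$. Put $y=\operatorname{prox}_{h/\sigma}(\mathcal Ax-z/\sigma)$ and $\bar z=z-\sigma(\mathcal Ax-y)$. Then
$$
\mathcal P_x(\nabla f(x)-\mathcal A^*\bar z)=\operatorname{grad}\psi(x),\qquad -\bar z\in\partial h(y),\qquad \|\mathcal Ax-y\|\le\frac{\|z\|+\ell_h}{\sigma}. \tag{3.1}
$$
Moreover, $\|\nabla\psi(x)\|\le G$, $\max_{\mathcal M}\psi-\min_{\mathcal M}\psi\le\Delta$, and for all $u\in T_x\mathcal M$,
$$
\psi(\mathcal R_x(u))\le\psi(x)+\langle\operatorname{grad}\psi(x),u\rangle+\frac{L_\sigma}2\|u\|^2 . \tag{3.2}
$$

*Proof.* By (2.2), $-\bar z=\nabla M_h^{1/\sigma}(\mathcal Ax-z/\sigma)\in\partial h(y)$. Hence $\nabla\psi(x)=\nabla f(x)-\mathcal A^*\bar z$, and $\|\bar z\|\le\ell_h$ because $h$ is $\ell_h$-Lipschitz. Since $\sigma(\mathcal Ax-y)=z-\bar z$, we obtain (3.1).

The same formula gives $\|\nabla\psi\|\le G$ on $\operatorname{conv}\mathcal M$, so $\psi$ varies by at most $GD$ on $\mathcal M$. Finally, $\nabla\psi$ is $(\ell+\sigma\|\mathcal A\|^2)$-Lipschitz, so $x'=\mathcal R_x(u)$ satisfies
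$$
\psi(x')\le\psi(x)+\langle\nabla\psi(x),u\rangle+G\|x'-x-u\|+\frac{\ell+\sigma\|\mathcal A\|^2}{2}\|x'-x\|^2 .
$$
As $u$ is tangent, (2.1) gives (3.2). ∎

### 3.3. Algorithm

> **Algorithm 1 (ManIAL and StoManIAL [7]).** Choose $x^0\in\mathcal M$, $y^0,z^0\in\mathbb R^m$, $\tau>0$ and penalties $\sigma_k\ge1$. For $k=0,1,\dots$:
>
> 1. Run a subroutine on $\psi_k=\mathcal L_{\sigma_k}(\cdot,z^k)$, starting at $x^k$, to obtain $x^{k+1}$.
>    - **Option I:** ensure that $\|\operatorname{grad}\psi_k(x^{k+1})\|\le\epsilon_k$ (in expectation for StoManIAL).
>    - **Option II:** use $2^k$ iterations.
> 2. Set $y^{k+1}=\operatorname{prox}_{h/\sigma_k}(\mathcal Ax^{k+1}-z^k/\sigma_k)$.
> 3. Report $(x^{k+1},y^{k+1},\bar z^{k+1})$, where $\bar z^{k+1}=z^k-\sigma_k(\mathcal Ax^{k+1}-y^{k+1})$.
> 4. Set $z^{k+1}=z^k-\tau_{k+1}(\mathcal Ax^{k+1}-y^{k+1})$.

With $r_k=\|\mathcal Ax^k-y^k\|$, the dual stepsize $\tau_{k+1}$ is
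$$
\tau\min\Big\{\frac{r_0\log^22}{r_{k+1}(k+1)^2\log(k+2)},1\Big\}
\quad\text{or}\quad
\tau\min\Big\{\frac{r_1\log^22}{r_{k+1}(k+1)\log^2(k+2)},1\Big\}
$$
for ManIAL and StoManIAL respectively. Its value is immaterial if $r_{k+1}=0$.

By (3.1), $r_1\le\|z^0\|+\ell_h$. In both cases, therefore, $\|z^{k+1}-z^k\|=\tau_{k+1}r_{k+1}$ is dominated by a nonrandom summable sequence. So there is a constant $Z$ with
$$
\|z^k\|\le Z\quad\text{for all }k. \tag{3.3}
$$
We use nothing else about the dual step. In particular, the results also hold for the classical update $z^{k+1}=\bar z^{k+1}$ of [17], since $\|\bar z^{k+1}\|\le\ell_h$.

### 3.4. Subproblem solver

Call a subroutine *admissible* if each iteration uses $\mathcal O(1)$ oracle calls and there is a constant $C\ge1$ with the following property. For every $\psi=\mathcal L_\sigma(\cdot,z)$ with $\sigma\ge1$, and every starting point, the output $\hat x$ of a run of $T$ iterations satisfies
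$$
\mathbb E\|\operatorname{grad}\psi(\hat x)\|\le C\,T^{-1/3}\qquad\text{whenever }T\ge\sigma^3 . \tag{3.4}
$$
For a deterministic subroutine the expectation is omitted.

ManIAL uses Riemannian gradient descent (RGD). It iterates $x_{t+1}=\mathcal R_{x_t}(-\operatorname{grad}\psi(x_t)/L_\sigma)$ and returns the iterate with the smallest gradient norm.

**Lemma 3.3.** RGD is admissible.

*Proof.* By (3.2), step $t$ lowers $\psi$ by at least $\|\operatorname{grad}\psi(x_t)\|^2/(2L_\sigma)$. The total decrease is at most $\Delta$. Hence, for $\sigma\le T^{1/3}$,
$$
\|\operatorname{grad}\psi(\hat x)\|^2\le 2L_1\sigma\Delta/T\le2L_1\Delta\,T^{-2/3}. \qquad ∎
$$

### 3.5. Convergence analysis of ManIAL

**Lemma 3.4.** Run Algorithm 1 with an admissible subroutine.

(a) Let $\sigma_k=b^k$ with $b>1$, and $\epsilon_k=1/\sigma_k$. Then $\lceil(C\sigma_k)^3\rceil$ inner iterations fulfil Option I, and an $\epsilon$-KKT point is reported within $\mathcal O(\epsilon^{-3})$ oracle calls.

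(b) Let $\sigma_k=2^{\theta k}$ with $0<\theta\le1/3$. Then Option II reports an $\epsilon$-KKT point within $\mathcal O(\epsilon^{-1/\theta})$ oracle calls.

*Proof.* Let $T_k=\lceil(C\sigma_k)^3\rceil$ in (a) and $T_k=2^k=\sigma_k^{1/\theta}$ in (b). In both cases $T_k\ge\sigma_k^3$. Applying (3.4) conditionally on $(x^k,z^k)$ bounds $\mathbb E\|\operatorname{grad}\psi_k(x^{k+1})\|$ by $1/\sigma_k$ in (a) and by $C/\sigma_k$ in (b).

By (3.1) and (3.3), the three KKT residuals at stage $k$ are therefore at most $C/\sigma_k$, $0$ and $(Z+\ell_h)/\sigma_k$. All are at most $\epsilon$ at the first index $K$ with $\sigma_K\ge\max\{C,Z+\ell_h\}/\epsilon$. Since $\sigma_k$ and $T_k$ grow geometrically, $\sigma_K=\mathcal O(1/\epsilon)$ and $\sum_{k\le K}T_k=\mathcal O(T_K)$. This gives both counts. ∎

Lemmas 3.3 and 3.4 yield the first main theorem, which contains [7, Theorem 3.8].

**Theorem 3.5 (Oracle complexity of ManIAL).** Under Assumption 1, ManIAL with RGD finds an $\epsilon$-KKT point within $\mathcal O(\epsilon^{-3})$ oracle calls in each of the following cases:

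(a) Option I, with $\sigma_k=b^k$, $b>1$ and $\epsilon_k=1/\sigma_k$;

(b) Option II, with $\sigma_k=2^{k/3}$.

The statements in [7] print the reciprocals of the Option II penalties. We follow the proofs there, which use the increasing sequences $2^{k/3}$ and $2^{2k/7}$.

## 4. Stochastic augmented Lagrangian method

Now let $f(x)=\mathbb E_\xi[f(x,\xi)]$, and suppose that independent samples of $\xi$ are available.

**Assumption 2.** For all $x,x'\in\mathcal M$, we have $\mathbb E\,\nabla f(x,\xi)=\nabla f(x)$ and
$$
\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\delta^2,\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(x',\xi)\|^2\le\ell^2\|x-x'\|^2 .
$$

This is slightly weaker than the assumption in [7], where every $\nabla f(\cdot,\xi)$ is Lipschitz.

*Remark.* The stochastic KKT condition is printed in [7] with $\nabla f(x,\xi)$ inside the norm. For a fresh sample, no method can make that quantity small. For example, if $f(x,\xi)=\langle\xi,x\rangle$ with $\xi$ standard Gaussian, its expectation is at least $\mathbb E\|\mathcal P_x\xi\|$. Definition 3.1 uses $\nabla f(x)$, as do [7, Lemma 4.2] and the later papers [9, 12].

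### 4.1. Algorithm

StoManIAL is Algorithm 1 with a subroutine that sees $\psi=\mathcal L_\sigma(\cdot,z)$ only through
$$
\nabla\psi(x,\xi)=\nabla f(x,\xi)+\mathcal A^*\nabla M_h^{1/\sigma}(\mathcal Ax-z/\sigma).
$$
The second term is computed exactly. Thus the noise
$$
N(x,\xi):=\nabla\psi(x,\xi)-\nabla\psi(x)=\nabla f(x,\xi)-\nabla f(x)
$$
does not depend on $\sigma$ or $z$. It has mean zero. Since a variance is at most the second moment,
$$
\mathbb E\|N(x,\xi)\|^2\le\delta^2,\qquad \mathbb E\|N(x',\xi)-N(x,\xi)\|^2\le\ell^2\|x'-x\|^2 . \tag{4.1}
$$

### 4.2. Subproblem solver

A single number $\gamma$ serves as both the step length and the momentum weight. The samples $\xi_0,\xi_1,\dots$ are drawn afresh in each run.

> **Algorithm 2 (normalized recursive momentum).** Given $x_0\in\mathcal M$ and $T\ge1$, set $\gamma=T^{-2/3}$ and $v_0=\nabla\psi(x_0,\xi_0)$. For $t=0,\dots,T-1$:
>
> 1. Set $u_t=\mathcal P_{x_t}v_t/\|\mathcal P_{x_t}v_t\|$, or $u_t=0$ if $\mathcal P_{x_t}v_t=0$.
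> 2. Set $x_{t+1}=\mathcal R_{x_t}(-\gamma u_t)$.
> 3. Set $v_{t+1}=\nabla\psi(x_{t+1},\xi_{t+1})+(1-\gamma)\big(v_t-\nabla\psi(x_t,\xi_{t+1})\big)$.
>
> Return $\hat x$, drawn uniformly from $x_0,\dots,x_{T-1}$.

**Lemma 4.1.** Suppose that Assumptions 1 and 2 hold, and put $\nu=\delta+\alpha\ell$. Then
$$
\mathbb E\|\operatorname{grad}\psi(\hat x)\|\le\frac{\Delta+2\delta+2\nu}{T^{1/3}}+\frac{L_\sigma}{2T^{2/3}} . \tag{4.2}
$$
In particular, Algorithm 2 is admissible.

*Proof.* *The estimator.* The error $e_t=v_t-\nabla\psi(x_t)$ satisfies
$$
e_{t+1}=(1-\gamma)e_t+\Big[\gamma N(x_t,\xi_{t+1})+N(x_{t+1},\xi_{t+1})-N(x_t,\xi_{t+1})\Big].
$$
Condition on $\xi_0,\dots,\xi_t$. This fixes $e_t$, $x_t$ and $x_{t+1}$, and $\|x_{t+1}-x_t\|\le\alpha\gamma$ by (2.1). The bracket has mean zero, and by (4.1) its $L^2$ norm is at most $\gamma\delta+\ell\alpha\gamma=\gamma\nu$. Therefore
$$
\mathbb E\|e_{t+1}\|^2\le(1-\gamma)^2\,\mathbb E\|e_t\|^2+\gamma^2\nu^2 .
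$$
Since $\mathbb E\|e_0\|^2\le\delta^2$ and $\sum_{j\ge0}(1-\gamma)^{2j}\le1/\gamma$, we get $\mathbb E\|e_t\|^2\le(1-\gamma)^{2t}\delta^2+\gamma\nu^2$. Hence
$$
\mathbb E\|e_t\|\le(1-\gamma)^t\delta+\nu\sqrt\gamma . \tag{4.3}
$$

*The descent.* Write $g_t=\operatorname{grad}\psi(x_t)=\mathcal P_{x_t}v_t-\mathcal P_{x_t}e_t$. Then
$$
\langle g_t,u_t\rangle\ge\|\mathcal P_{x_t}v_t\|-\|e_t\|\ge\|g_t\|-2\|e_t\| ,
$$
so (3.2) gives
$$
\|g_t\|\le\frac{\psi(x_t)-\psi(x_{t+1})}\gamma+2\|e_t\|+\frac{L_\sigma\gamma}2 .
$$
Average over $t<T$, take expectations and use (4.3):
$$
\mathbb E\|\operatorname{grad}\psi(\hat x)\|\le\frac{\Delta+2\delta}{\gamma T}+2\nu\sqrt\gamma+\frac{L_\sigma\gamma}2 .
$$
With $\gamma=T^{-2/3}$ this is (4.2). If $T\ge\sigma^3$, then $L_\sigma\le L_1T^{1/3}$, and (3.4) follows. ∎

### 4.3. Convergence analysis of StoManIAL

Lemmas 3.4 and 4.1 yield the second main theorem.

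**Theorem 4.2 (Oracle complexity of StoManIAL).** Under Assumptions 1 and 2, StoManIAL with Algorithm 2 finds an $\epsilon$-KKT point within the following numbers of stochastic oracle calls:

(a) $\mathcal O(\epsilon^{-3})$ for Option I, with $\sigma_k=b^k$, $b>1$ and $\epsilon_k=1/\sigma_k$;

(b) $\mathcal O(\epsilon^{-3.5})$ for Option II, with $\sigma_k=2^{2k/7}$;

(c) $\mathcal O(\epsilon^{-3})$ for Option II, with $\sigma_k=2^{k/3}$.

Parts (a) and (b) are the two cases of [7, Theorem 4.8], where the stated bound is $\tilde{\mathcal O}(\epsilon^{-3.5})$. In (b) and (c), the method needs no knowledge of any problem constant.

## 5. Conclusions

The complexities of ManIAL and StoManIAL both follow from the subproblem estimate (3.4) and a geometric sum. In the stochastic case, that estimate is elementary once the steps have fixed length, because the noise does not depend on the penalty. Sampling then costs only a constant factor in the bound: both methods need $\mathcal O(\epsilon^{-3})$ oracle calls.

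## Appendix A. The original stochastic subroutine

Nothing above depends on this appendix. It shows that Theorem 4.2 also holds for RStorm [7, Algorithm 4], by a potential argument in the style of [6].

RStorm takes parameters $\kappa,w,c$. In the form analyzed in [7, Appendix A], it starts from $d_0=\operatorname{grad}\psi(x_0,\xi_0)$ and iterates
$$
\begin{aligned}
&S_t=\sum_{i\le t}\|\operatorname{grad}\psi(x_i,\xi_i)\|^2,\qquad \eta_t=\frac{\kappa}{(w+S_t)^{1/3}},\qquad x_{t+1}=\mathcal R_{x_t}(-\eta_td_t),\\
&d_{t+1}=\operatorname{grad}\psi(x_{t+1},\xi_{t+1})+(1-c\eta_t^2)\,\mathcal T\big(d_t-\operatorname{grad}\psi(x_t,\xi_{t+1})\big).
\end{aligned}
$$
The output is uniform among $x_0,\dots,x_{T-1}$. Here $\mathcal T$ is a vector transport along the step. For a step $x'=\mathcal R_x(u)$, it is a linear map $T_x\mathcal M\to T_{x'}\mathcal M$, and we assume that for some constant $\zeta$,
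$$
\|\mathcal Tv\|\le\|v\|,\qquad\|\mathcal Tv-v\|\le\zeta\|u\|\|v\| .
$$
Both properties are used in [7], in the proofs of Lemmas A.3 and 2.8. They hold, for example, for $\mathcal T=\mathcal P_{x'}$, because the smooth map $x\mapsto\mathcal P_x$ has a Lipschitz constant $L_p$ on $\mathcal M$.

With $\Lambda=\alpha\ell+(\alpha L_p+\zeta)\delta$, (4.1) and the triangle inequality give
$$
\mathbb E\|\mathcal P_{x'}N(x',\xi)-\mathcal T\mathcal P_xN(x,\xi)\|^2\le\Lambda^2\|u\|^2 . \tag{A.1}
$$
We choose
$$
\bar L=\max\{L_1,12\Lambda\},\qquad\kappa=T^{1/3}/\bar L,\qquad w=T^2,\qquad c=\bar L^2 . \tag{A.2}
$$

*Remark.* We make no claim for the values of $\kappa,w,c$ in [7, Lemma 4.2]. The last display in the proof of that lemma drops a factor $\sqrt M$ from the term of order $T^{-1/3}$, and the quantity $M$ there is of order $\sigma$ up to logarithms. With the factor restored, that argument gives $\tilde{\mathcal O}(\epsilon^{-4.5})$ under Option I.

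**Proposition A.1.** Under Assumptions 1 and 2, RStorm with parameters (A.2) is admissible. Hence, by Lemma 3.4, all parts of Theorem 4.2 hold with RStorm as the subroutine.

*Proof.* Let $T\ge\sigma^3$, $\gamma=T^{-2/3}$ and $\eta=T^{-1/3}/\bar L$. Then $\eta_t=\eta(1+S_t/T^2)^{-1/3}\le\eta\le1/L_\sigma$.

*Step 1: the stepsizes are almost constant.* We have $\mathbb ES_{T-1}\le T(G^2+\delta^2)$. By Markov's inequality, $S_{T-1}\le7T^2$ outside an event of probability $\mathcal O(1/T)$, and then $\eta_t\ge\eta/2$ for all $t<T$. So replacing $\eta_t$ by $\max\{\eta_t,\eta/2\}$ throughout changes the run only on that event. As $\|\operatorname{grad}\psi\|\le G$, it changes the left side of (3.4) by $\mathcal O(1/T)$. We may thus assume that $\eta_t\in[\eta/2,\eta]$, and hence that $a_t:=c\eta_t^2\in[\gamma/4,\gamma]$.

*Step 2: a potential.* Put $g_t=\operatorname{grad}\psi(x_t)$, $s_t=d_t-g_t$, $p_t=\mathbb E\|g_t\|^2$ and $q_t=\mathbb E\|s_t\|^2$. By (3.2) and $\eta_tL_\sigma\le1$,
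$$
\psi(x_{t+1})-\psi(x_t)\le\frac{\eta_t}2\big(\|s_t\|^2-\|g_t\|^2\big)\le\frac\eta2\|s_t\|^2-\frac\eta4\|g_t\|^2 . \tag{A.3}
$$
With $\omega=\mathcal P_{x_t}N(x_t,\xi_{t+1})$ and $\omega'=\mathcal P_{x_{t+1}}N(x_{t+1},\xi_{t+1})$, we have
$$
s_{t+1}=(1-a_t)\mathcal Ts_t+\big[a_t\mathcal T\omega+(\omega'-\mathcal T\omega)\big].
$$
Given $\xi_0,\dots,\xi_t$, the bracket has mean zero. By (A.1), its second moment is at most $2\gamma^2\delta^2+2\Lambda^2\eta^2\|d_t\|^2$. Since $\|d_t\|^2\le2\|g_t\|^2+2\|s_t\|^2$ and $4\Lambda^2\eta^2\le\gamma/32$,
$$
q_{t+1}\le\Big(1-\frac\gamma4\Big)q_t+2\gamma^2\delta^2+\frac\gamma{32}(p_t+q_t). \tag{A.4}
$$
For $0\le t\le T$, set $\rho_t=\sqrt{p_t+q_t}$ and
$$
\Phi_t=\frac4\eta\,\mathbb E\big[\psi(x_t)-\min_{\mathcal M}\psi\big]+\frac{16}\gamma q_t+32\gamma\delta^2(T-t)\ \ge0 .
$$
Let $B=(4\Delta\bar L+32\delta^2)T^{1/3}$. From (A.3), (A.4) and Lemma 3.2,
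$$
\Phi_t-\Phi_{t+1}\ge\frac{\rho_t^2}2,\qquad \Phi_t\le B+\frac{16\rho_t^2}\gamma,\qquad \Phi_0\le B+\frac{16\delta^2}\gamma=\mathcal O(T^{2/3}).
$$

*Step 3: summation.* The sequence $\Phi_t$ is nonincreasing. If $\Phi_t>2B$, then $\Phi_t\le32\rho_t^2/\gamma$. As in Łojasiewicz's length argument,
$$
\sqrt{\Phi_t}-\sqrt{\Phi_{t+1}}\ge\frac{\rho_t^2}{4\sqrt{\Phi_t}}\ge\frac{\sqrt\gamma}{23}\rho_t .
$$
These indices contribute at most $23\sqrt{\Phi_0/\gamma}=\mathcal O(T^{2/3})$ to $\sum_{t<T}\rho_t$.

The remaining indices form a final segment on which $\sum\rho_t^2\le4B$. By the Cauchy–Schwarz inequality, they contribute at most $2\sqrt{BT}=\mathcal O(T^{2/3})$. Therefore
$$
\mathbb E\|\operatorname{grad}\psi(\hat x)\|\le\frac1T\sum_{t<T}\rho_t=\mathcal O(T^{-1/3}),
$$
with a constant independent of $\sigma$, $z$ and $x_0$. ∎
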